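\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newcommand{\F}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}

\title{The Maximum Number of Feasible Pairings for Decentralized Integral Control of Non-Square Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much freedom the choice of an input-output pairing can offer in decentralized integral control. A pairing assigns each of $n$ inputs, with a nonzero gain, to one of $m$ outputs, where $n\ge m\ge2$. It is feasible if the steady-state gain matrix is then D-stable in the extended sense of Tong and Su, which covers arbitrary detuning and failure of inputs. We prove that the largest number of feasible pairings of an $m\times n$ process lies between $(n/3m)^d$ and $(\ln(m+2))^{O(m)}(n/m)^d$. Here $d=\lfloor 3(m-1)/2\rfloor$ for positive gains, and $d=2(m-1)$ if the signs of the gains may be chosen. The lower bound is attained by pairings that satisfy the individual Volterra-Lyapunov condition. Hence no improvement of that condition, not even a necessary and sufficient one, can raise the maximum count by more than a factor independent of $n$. For square processes, at most $e^{O(m\ln\ln m)}$ of the $m!$ pairings are feasible as $m\to\infty$, while exponentially many can be.
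\end{abstract}

\section{Introduction}

The design of a decentralized controller starts with a pairing, which decides the output that each actuator responds to. When the loops contain integrators, the steady-state gain matrix gives both necessary and sufficient tests for whether a pairing tolerates detuning and failures. These tests involve determinants, D-stability and Volterra-Lyapunov stability \cite{niederlinski,campo,bbp,casasanta}.

For processes with redundant inputs, Su and Tong extended D-stability to non-square matrices \cite{su,tong24,tong26}. They proved that a pairing is feasible if each of its squared matrices, obtained by keeping one input per loop, is Volterra-Lyapunov stable. In \cite{tong26} they recommend re-grouping the inputs when a given pairing fails this test, and they ask for an exact condition that would remove its conservatism. Both suggestions aim to enlarge the supply of usable pairings. A process with $m$ outputs and many inputs has nearly $m^n$ pairings, so it is natural to ask how large that supply can be.

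The closest results that we know come from coding theory. With positive gains, the $2\times2$ determinant test prevents two feasible pairings from attaching the same two inputs to the same two outputs in opposite ways. Families with this property are called reverse-free. Their maximum size has order $n^{m(m-1)/2}$ for fixed $m$ \cite{fkms}, and it is $m^{m/2+o(m)}$ for permutations of $m$ symbols \cite{cibulka}.

Our contribution is to show that feasible pairings are much scarcer, and to find their exact order of growth in $n$. The exponent is $\lfloor3(m-1)/2\rfloor$ for the positive gains of \cite{tong26}, and $2(m-1)$ for gains of either sign. We construct processes on which the Volterra-Lyapunov condition already attains these exponents. The upper bound is uniform in $m$, and for square processes it replaces $m^{m/2+o(m)}$ by $(\ln m)^{O(m)}$.

The proofs use several known ideas. The sign rule for cycles is that of sign-nonsingular matrices \cite{brualdi}, and the first counting step is a form of Natarajan's lemma \cite{natarajan}. The uniform bound combines correlation rounding \cite{rt}, the principle that most closed walks of suitable length in a graph of polylogarithmic degree are cycles \cite{janzer}, and Janson's inequality \cite{janson}.

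\section{Decentralized Pairings for Non-Square Systems}

Consider a stable process with steady-state gain $A=(a_{ij})\in\mathbb{R}^{m\times n}$, controlled by $\dot x=-\eta y$, $u=EKx$. The non-negative diagonal matrix $E$ describes detuning and failures. As $\eta\to0$, the slow dynamics are governed by $-AEK$. We write $[n]=\{1,\dots,n\}$, and $\boldsymbol a_j$ for the $j$-th column of $A$.

\begin{definition}\label{def:feasible}
A \textbf{pairing} is a surjection $\pi:[n]\to[m]$. A \textbf{mixing matrix} for $\pi$ is a matrix $K\in\mathbb{R}^{n\times m}$ whose $j$-th row has exactly one nonzero entry $k_j$, in column $\pi(j)$. Loop $i$ is \textbf{active} if $E_{jj}>0$ for some $j$ with $\pi(j)=i$. The pairing is \textbf{feasible} if it has a mixing matrix $K$ such that, for every nonzero non-negative diagonal $E$, all eigenvalues of the principal submatrix of $AEK$ on the active loops have positive real parts.
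\end{definition}

\begin{note}
We treat two conventions. With \textbf{positive gains}, every $k_j$ must be positive. This is the extended D-stability of \cite{tong26} with no input discarded. With \textbf{signed gains}, each $k_j$ may have either sign. A gain $k_j=0$ would make the value of $\pi(j)$ irrelevant, so if inputs are discarded our results should be applied to those that remain.
\end{note}

\subsection{Squared Matrices and Coherent Families}

If $\pi$ is injective on a nonempty set $J$ of inputs, put
\[
M_\pi(J)=\big(a_{\pi(j),j'}\,k_{j'}\big)_{j,j'\in J}.
\]
For $|J|=m$ these are the squared matrices of \cite{tong26}, with the gains absorbed into the columns. A square matrix $M$ is \textbf{Volterra-Lyapunov (VL) stable} if $MD+DM^T>0$ for some diagonal $D>0$. This property passes to principal submatrices and forces all eigenvalues to have positive real parts.

\begin{definition}
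A pairing is \textbf{certified} if it has a mixing matrix for which all squared matrices are VL stable. Under either convention, $V(m,n)$ and $N(m,n)$ denote the maxima, over $A\in\mathbb{R}^{m\times n}$, of the numbers of certified and of feasible pairings, respectively.
\end{definition}

\begin{lemma}[\cite{tong24,tong26}]\label{lem:ts}
Every certified pairing is feasible, with the same mixing matrix.
\end{lemma}

\begin{proof}
We include a short argument, since we need $K$ to be unchanged. By \cite{bbp}, $M$ is VL stable if and only if $XM$ has a positive diagonal entry for every nonzero positive semidefinite $X$. Suppose all loops are active and such an $X$ has $(XAEK)_{ii}\le0$ for all $i$. Then each loop $i$ has an input $j$ with $(X\boldsymbol a_jk_j)_i\le0$, and these inputs form a squared matrix that is not VL stable. So $AEK$ is VL stable when all loops are active. In the other cases, the matrix in Definition~\ref{def:feasible} is a principal submatrix of one in which all loops are active.
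\end{proof}

Conversely, take $E$ to be the indicator matrix of $J$. This shows that a feasible pairing passes the determinant test of \cite{niederlinski} on all its square subsystems:
\begin{equation}\label{eq:det}
\det M_\pi(J)>0\quad\text{whenever $\pi$ is injective on $J\neq\emptyset$.}
\end{equation}
Our upper bounds use nothing else about stability.

We identify a map from inputs to outputs with a set of edges in the complete bipartite graph on inputs and outputs. A cycle of this graph with $2q$ edges, $q\ge2$, is the union of two matchings of size $q$, which we call its \textbf{halves}.

\begin{definition}
Let each edge carry a sign $s_{ij}=\pm1$. A cycle with $2q$ edges is \textbf{bad} if the product of its signs is $(-1)^q$. A family $\F$ of maps $[n]\to[m]$ is \textbf{coherent} if every bad cycle has a half that is contained in no member of $\F$.
\end{definition}

Coherence is preserved by passing to a subfamily, and by restricting all members to a subset of the inputs.

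\begin{lemma}\label{lem:coherent}
For each $A$, the maps $\pi:[n]\to[m]$ that satisfy \eqref{eq:det} for some nonzero gains form a coherent family, for suitable signs $s_{ij}$. For positive gains one may take all $s_{ij}=1$.
\end{lemma}

\begin{proof}
For signed gains let $s_{ij}$ be the sign of $a_{ij}$, with $s_{ij}=1$ if $a_{ij}=0$. For positive gains let $s_{ij}=1$. In both cases, \eqref{eq:det} with $|J|=1$ shows that $k_j$ has sign $s_{\pi(j),j}$.

Consider a cycle with inputs $j_1,\dots,j_q$ and outputs $i_1,\dots,i_q$. Suppose that $\pi(j_t)=i_t$ and $\sigma(j_t)=i_{t+1}$ for two members $\pi,\sigma$, with indices modulo $q$. Put $\delta=\det(a_{i_t,j_u})_{t,u}$. A cyclic shift of the rows multiplies $\delta$ by $(-1)^{q-1}$, so \eqref{eq:det} gives
\[
\delta\prod_t s_{i_t,j_t}>0,\qquad(-1)^{q-1}\delta\prod_t s_{i_{t+1},j_t}>0 .
\]
The product of all signs on the cycle is therefore $(-1)^{q-1}$, and the cycle is not bad.
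\end{proof}

\section{Main Results}

We first bound the number of inputs that can be reassigned independently of each other. This determines the exponent of $n$. A second combinatorial lemma controls the dependence on $m$. Throughout, we put
\begin{equation}\label{eq:d}
d=\begin{cases}\lfloor 3(m-1)/2\rfloor&\text{for positive gains (all $s_{ij}=1$),}\\ 2(m-1)&\text{for signed gains (arbitrary $s_{ij}$).}\end{cases}
\end{equation}

\begin{definition}
A \textbf{switch set} of $\F$ is a set $J$ of inputs, together with an unordered pair $\{b_j,c_j\}$ of distinct outputs for each $j\in J$, such that each of the $2^{|J|}$ ways of sending every $j\in J$ to $b_j$ or $c_j$ extends to a member of $\F$. We allow $J=\emptyset$.
\end{definition}

\begin{lemma}\label{lem:switch}
The size of a family $\F$ of maps $[n]\to[m]$ is at most the number of its switch sets. If $\F$ is coherent, every switch set has $|J|\le d$.
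\end{lemma}

\begin{proof}
The first claim is proved by induction on $n$. It is clear if $\F$ is empty or $n=0$. Let $\F'$ consist of the restrictions of members to $[n-1]$. Let $\F_{bc}\subseteq\F'$ consist of those that extend both by $n\mapsto b$ and by $n\mapsto c$. Since $r\le1+\binom r2$ for every integer $r\ge1$,
\[
|\F|\le|\F'|+\sum_{b<c}|\F_{bc}|.
\]
A switch set of $\F'$ is a switch set of $\F$. A switch set of $\F_{bc}$ becomes one of $\F$ when we add the input $n$ with the pair $\{b,c\}$. All these are distinct, which completes the induction.

For the second claim, form the multigraph $H$ on $[m]$ with an edge $\{b_j,c_j\}$ for each $j\in J$, and label this edge by $\tau_j=-s_{b_j,j}s_{c_j,j}$. A cycle of $H$ with $q\ge2$ edges gives a cycle of the bipartite graph with $2q$ edges, both of whose halves extend to members of $\F$. That cycle is not bad. Hence
\begin{equation}\label{eq:tau}
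\prod_{j\in Z}\tau_j=(-1)^q(-1)^{q-1}=-1\quad\text{for every cycle $Z$ of $H$.}
\end{equation}
Take a maximal spanning forest of $H$. It has at most $m-1$ edges, and each other edge closes a cycle with a path of the forest. If two of these paths shared an edge, their intersection would be a path. The symmetric difference of the two cycles would then be a cycle with label product $+1$, contrary to \eqref{eq:tau}. So the paths are edge-disjoint, there are at most $m-1$ of them, and $|J|\le2(m-1)$.

If all $s_{ij}=1$, then \eqref{eq:tau} says that all cycles of $H$ are odd. Each path then has at least two edges, and $|J|\le m-1+\lfloor(m-1)/2\rfloor=d$.
\end{proof}

For square systems the number $d$ is comparable to the number of inputs or larger, and a different argument is needed.

\begin{lemma}[Combinatorial Counting Lemma]\label{lem:perm}
There is an absolute constant $m_0$ such that, for $m\ge m_0$ and any signs, a coherent family of bijections $[m]\to[m]$ has at most $(\ln m)^{22m}$ members.
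\end{lemma}

\begin{proof}
See Appendix~\ref{app}. After conditioning, a small random part of a member of a larger family would resemble a set of independently chosen edges. Such a set is very unlikely to avoid the excluded halves of all bad cycles.
\end{proof}

\begin{lemma}\label{lem:general}
There is an absolute constant $C_0$ such that every coherent family of maps $[n]\to[m]$, with $m\ge2$, satisfies
\[
|\F|\le\sum_{r=0}^{d}\binom nr\min\left\{\binom m2^{r},\ (\ln(m+2))^{C_0m}\right\}.
\]
\end{lemma}

\begin{proof}
Let $G(m)$ be the largest size of a coherent family with at most $2m$ inputs and at most $m$ outputs, over all signs, with $G(0)=1$. By Lemma~\ref{lem:switch} it suffices to count the switch sets on each $J$ with $|J|\le d$. There are at most $\binom m2^{|J|}$. There are also at most $G(m)^2$, because a switch set is determined by the two maps $j\mapsto\min\{b_j,c_j\}$ and $j\mapsto\max\{b_j,c_j\}$, and both are restrictions of members to $J$. In particular, any coherent family with $n$ inputs and at most $m$ outputs satisfies
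\begin{equation}\label{eq:crude}
|\F|\le2^nG(m)^2,
\end{equation}
which is also trivially true for $m\le1$.

It remains to show that $\ln G(m)=O(m\psi(m))$ for $m\ge1$, where $\psi(m)=\ln\ln(m+2)>0$. Consider a map with at most $2m$ inputs and at most $m$ outputs. Call an output heavy if it has more than $8$ inputs, and light otherwise. The \emph{type} of the map records the following data:
\begin{itemize}
\item for each output, its number of inputs or the word ``heavy'';
\item for each input, its rank in increasing order among the inputs of its output, or the word ``heavy'' if that output is heavy.
\end{itemize}
There are at most $10^m9^{2m}=810^m$ types. Fix a type, and consider the members of a coherent family that have this type.

For each $r\le8$, they map the fixed set of inputs of rank $r$ bijectively onto the fixed set of light outputs with at least $r$ inputs. By Lemma~\ref{lem:perm}, or by the bound $m_0!$ for small sets, at most $e^{O(m\psi(m))}$ such bijections occur. There are at most $\lfloor m/4\rfloor$ heavy outputs. By \eqref{eq:crude}, at most $4^mG(\lfloor m/4\rfloor)^2$ maps occur on the remaining inputs. Thus, for an absolute constant $c$,
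\[
\ln G(m)\le cm\psi(m)+2\ln G(\lfloor m/4\rfloor).
\]
Induction gives $\ln G(m)\le2cm\psi(m)$.
\end{proof}

\subsection{Illustrative Example: A Four-Output Configuration}

Take $m=4$ and positive gains, so that $d=4$. By \eqref{eq:tau}, the multigraph of a switch set is a simple graph on four vertices with no $4$-cycle. The numbers of such graphs with $0,1,2,3,4$ edges are $1,6,15,20,12$. Labelling their edges by distinct inputs gives
\[
N(4,n)\le1+6n+15n(n-1)+20n(n-1)(n-2)+12n(n-1)(n-2)(n-3)\le12n^4 .
\]

A largest such graph is a triangle with a pendant edge. It suggests the process whose columns are the unit vectors $\be_1,\dots,\be_4$ and
\[
\be_1+t\be_2,\qquad\be_2+t\be_3,\qquad\be_3+t\be_1,\qquad\be_1+t\be_4,
\]
where $t$ runs over $r$ distinct values in $[1,3/2)$. Attach $\be_i$ to loop $i$. In each of the four groups, attach the inputs below some threshold in $t$ to the first of the two outputs, and the others to the second. The proof below shows that all $(r+1)^4=(n/4)^4$ choices are certified.

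For $n=40$ there are about $10^{24}$ pairings. This process has at least $10^4$ certified ones, and no process has more than $3.1\times10^7$ feasible ones.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $n\ge m\ge2$, under either convention, with $d$ as in \eqref{eq:d}.
\begin{enumerate}
\item The maximum numbers of certified and feasible pairings satisfy
\[
\Big(\frac n{3m}\Big)^{d}\le V(m,n)\le N(m,n)\le(\ln(m+2))^{Cm}\Big(\frac nm\Big)^{d}.
\]
\item For every process, a switch set of the family of feasible pairings has at most $d$ inputs. If $n\ge m+d$, the certified pairings of some process have a switch set with exactly $d$ inputs.
\item For square processes, $2^{\lfloor m/3\rfloor}\le V(m,m)\le N(m,m)\le(\ln(m+2))^{Cm}$.
\end{enumerate}
Each lower bound is achieved on a nonempty open set of matrices $A$.
\end{theorem}

\begin{proof}
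\emph{Upper bounds.} Lemma~\ref{lem:ts} gives $V\le N$. The feasible pairings form a coherent family by Lemma~\ref{lem:coherent}, so Lemma~\ref{lem:switch} gives the upper bound in (2). If $n\ge d$, then $m/2\le d\le2m$ yields
\[
\sum_{r\le d}\binom nr\le\Big(\frac{en}{d}\Big)^d\le(2e)^{2m}\Big(\frac nm\Big)^d.
\]
If $n<d$, the sum is $2^n\le4^m$, and the last bound holds again. Lemma~\ref{lem:general} now gives the upper bounds in (1) and (3).

\emph{Construction.} We choose a multigraph $H$ on $[m]$ with $d$ edges, and a sign $\omega_f$ for each edge $f$.
\begin{itemize}
\item For positive gains, take $\lfloor(m-1)/2\rfloor$ triangles that share only the vertex $1$. If $m$ is even, join the remaining vertex to $1$. All signs are $+1$.
\item For signed gains, join each vertex $i\ge2$ to $1$ by two edges of opposite signs.
\end{itemize}
The first $m$ columns of $A$ are $\be_1,\dots,\be_m$. Divide the other $n-m$ inputs as evenly as possible among the edges, and let $n_f$ be the number given to $f$. Fix an order $(b,c)$ of the ends of $f$. The inputs of $f$ have columns $\be_b+\omega_ft\be_c$, for $n_f$ distinct values $t\in[1,3/2)$.

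Attach $\be_i$ to loop $i$ with gain $1$. For each $f$ choose $r_f\in\{0,\dots,n_f\}$. Attach the $r_f$ inputs of $f$ with smallest $t$ to loop $b$, with gain $1$. Attach the others to loop $c$, with gain $\omega_f/t$. These gains obey the chosen convention. The number of distinct pairings obtained is
\[
\prod_f(n_f+1)\ge\max\Big\{1,\frac{n-m}d\Big\}^d\ge\Big(\frac n{m+d}\Big)^d\ge\Big(\frac n{3m}\Big)^d.
\]
If $n\ge m+d$, one input from each edge forms a switch set of this family.

\emph{Certification.} A squared matrix $M$ of such a pairing has unit diagonal and at most one nonzero off-diagonal entry in each column. Hence each strong component of its digraph is a single vertex or a directed cycle. After a simultaneous permutation of rows and columns, $M$ is block upper triangular with these components as its diagonal blocks. A block of size greater than one arises in one of three ways.
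\begin{itemize}
\item Two inputs of the same edge, with parameters $t<t'$, give a $2\times2$ block. Its off-diagonal entries have product $t/t'<1$.
\item Inputs of two parallel edges give a $2\times2$ block. Its off-diagonal entries have negative product.
\item Inputs of the three edges of a triangle give a $3\times3$ block $B$. The off-diagonal entries of $B+B^T$ lie in $(2/3,3/2)$. So $B+B^T$ differs from $I+\mathbf1\mathbf1^T$ by a symmetric matrix of norm less than $1$, and it is positive definite.
\end{itemize}
A block $\left[\begin{smallmatrix}1&x\\y&1\end{smallmatrix}\right]$ with $0\ne xy<1$ is VL stable with $D=\operatorname{diag}(|x|,|y|)$. Thus all diagonal blocks are VL stable. If the two diagonal blocks of a block upper triangular matrix have certificates $D_1$ and $D_2$, then $\operatorname{diag}(D_1,\delta D_2)$ certifies the whole matrix for small $\delta>0$, by a Schur complement. By induction $M$ is VL stable. This proves the lower bounds in (1) and (2).

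For (3), let $S$ be a $3\times3$ cyclic permutation matrix. Let $A$ be the direct sum of $\lfloor m/3\rfloor$ copies of $I+S$ and an identity matrix. Each copy has two pairings whose matrices, with unit gains, are $I+S$ and $I+S^T$. Both have positive definite symmetric part, and the choices in different copies are independent.

Finally, each construction depends on finitely many strict matrix inequalities, which persist under small perturbations of $A$.
\end{proof}

\section{Discussion and Open Problems}

Theorem~\ref{thm:main} limits both of the improvements suggested in \cite{tong26}. For a fixed number of outputs, re-grouping offers only polynomially many feasible designs, and at most $d$ actuators can be moved independently between loops. Replacing the Volterra-Lyapunov condition by an exact one increases the maximum count by a factor of at most $(\ln(m+2))^{O(m)}$, whatever the number of inputs. In contrast, allowing signed gains increases the exponent of $n$ for every $m\ge2$.

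These statements compare maxima over all processes. They do not say that the Volterra-Lyapunov condition finds most feasible pairings of each particular process. Also, the constants in Lemma~\ref{lem:perm} are very large, so for practical values of $m$ one should use the explicit term in Lemma~\ref{lem:general}.

The upper bound makes an exhaustive design procedure polynomial for fixed $m$. First test the VL stability of the at most $(n+1)^m$ square subsystems, with $k_j=s_{\pi(j),j}$. Then add the inputs one at a time, keeping only the partial maps whose subsystems all pass. By Lemmas~\ref{lem:coherent} and~\ref{lem:general}, only $O_m(n^d)$ maps survive at each stage. Testing one extension takes at most $(n+1)^{m-1}$ table look-ups. All certified pairings are therefore listed with $O_m(n^{d+m})$ look-ups.

Lemma~\ref{lem:perm} also has a consequence outside control. If $\sigma\pi^{-1}$ has odd order for all $\pi,\sigma$ in a set of permutations of $[m]$, then that set is coherent for the signs $s_{ij}=1$. So it has at most $(\ln m)^{22m}$ members for large $m$. When the set is a group, Dixon's bound $3^{(m-1)/2}$ applies \cite{dixon}.

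\medskip\noindent\textbf{Open Problem: The Dependence on the Number of Outputs}

\medskip\noindent
Is there an absolute constant $c$ such that $N(m,n)\le c^m(n/m)^d$? Theorem~\ref{thm:main}(3) shows that a factor exponential in $m$ is needed, but we have not been able to remove the logarithm. By the proof of Lemma~\ref{lem:general}, an exponential bound for coherent families of bijections would suffice.

\section{Conclusion}

For a fixed number $m\ge2$ of outputs, the maximum number of feasible pairings that use all $n$ inputs has order $n^{\lfloor3(m-1)/2\rfloor}$ with positive gains and $n^{2(m-1)}$ with signed gains. The individual Volterra-Lyapunov condition attains both orders, so no weaker stability condition can improve them. When $m$ also varies, our upper and lower bounds agree up to a factor $(\ln(m+2))^{O(m)}$. In particular, a square process has at most $(m!)^{o(1)}$ feasible pairings.

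\appendix
\section{Proof of Lemma \ref{lem:perm}}\label{app}

\subsubsection*{Setup and Definitions}

Put
\[
L=\ln m,\qquad\gamma=L^{-14},\qquad\kappa=L^{21}.
\]
Throughout, $m$ exceeds a sufficiently large absolute constant. Since $e^4\kappa\le L^{22}$, it suffices to derive a contradiction from a coherent family $\F$ of bijections with
\begin{equation}\label{eq:big}
\ln|\F|\ge m(\ln\kappa+4).
\end{equation}
Let $\Delta$ be the collection of edge sets that are contained in a member of $\F$. It is closed under taking subsets. For edge weights $x_f$ and an edge set $T$, write $x(T)=\prod_{f\in T}x_f$.

We use Janson's inequality \cite{janson} in the following form. Let a random set $W$ contain each element $f$ of a finite set independently with probability $p_f$. Let $h_\alpha$ be finitely many nonempty sets, possibly repeated, with $p(h_\alpha)>0$, and let $w_\alpha>0$. Put
\[
\mu=\sum_\alpha w_\alpha,\qquad
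\Lambda=\sum_{(\alpha,\beta):\,h_\alpha\cap h_\beta\ne\emptyset}\frac{w_\alpha w_\beta}{p(h_\alpha\cap h_\beta)},
\]
where the pairs are ordered and include $\alpha=\beta$. Then
\begin{equation}\label{eq:janson}
\Pr(W\text{ contains no }h_\alpha)\le\exp\Big(-\frac{\mu^2}{2\Lambda}\Big).
\end{equation}
The usual statement is the case $w_\alpha=p(h_\alpha)$. Repeating sets gives the case of integer ratios $w_\alpha/p(h_\alpha)$. The general case follows by continuity, because $\mu^2/\Lambda$ is unchanged by scaling all weights.

\subsubsection*{Step 1: An Almost Independent Model}

We construct a doubly stochastic matrix $P$, viewed as a weighting of the edges, with two properties. First,
\begin{equation}\label{eq:mass}
\sum_{f:\,P_f\le1/\kappa}P_f\ge\frac mL .
\end{equation}
Second, if $W$ contains each edge $f$ independently with probability $\gamma P_f$, then
\begin{equation}\label{eq:likely}
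-\ln\Pr(W\in\Delta)\le3\gamma^2mL^3 .
\end{equation}

Let $\pi$ be uniform on $\F$. Let $S_1,S_2,\dots$ be independent random sets of inputs, independent of $\pi$, each containing every input independently with probability $\gamma$. Let $Y_r$ be the vector whose $j$-th entry is $\pi(j)$ for $j\in S_r$, and a blank otherwise. Write $\mathcal Y_r=(Y_1,\dots,Y_r)$. With $\mathsf H$ denoting entropy in nats, put
\[
u_r=\sum_j\mathsf H(\pi(j)\mid\mathcal Y_r).
\]
This sequence is non-increasing and lies in $[0,mL]$. Considering its first $\lceil1/(\gamma L)\rceil$ differences, we find $r<1/(\gamma L)$ with $u_r-u_{r+1}\le\gamma mL^2$. The mutual information between $\pi$ and $\mathcal Y_r$ is at most $r\gamma mL\le m$. So \eqref{eq:big} gives
\[
u_r\ge\mathsf H(\pi\mid\mathcal Y_r)\ge m(\ln\kappa+3).
\]

For a value $y$ of $\mathcal Y_r$, put $u(y)=\sum_j\mathsf H(\pi(j)\mid\mathcal Y_r=y)$. Let $\rho_y$ be the law of $Y_{r+1}$ given $y$, and let $\nu_y$ be the product of its marginals. Write $h(\gamma)$ for the binary entropy. The event $j\in S_{r+1}$ is independent of $\pi$, of $\mathcal Y_r$ and of the other entries of $Y_{r+1}$. Hence, using the chain rule in the second line,
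\begin{align*}
\sum_j\mathsf H(Y_{r+1,j}\mid\mathcal Y_r)&=mh(\gamma)+\gamma u_r,\\
\mathsf H(Y_{r+1}\mid\mathcal Y_r)&=mh(\gamma)+\gamma\sum_j\mathsf H(\pi(j)\mid\mathcal Y_r,Y_{r+1,1},\dots,Y_{r+1,j-1})\ge mh(\gamma)+\gamma u_{r+1}.
\end{align*}
The difference of the left-hand sides is the mean of the relative entropy $\mathrm{KL}(\rho_y\|\nu_y)$. This mean is therefore at most $\gamma^2mL^2$.

Since $u(y)\le mL$ and its mean is $u_r$, the event $u(y)\ge m(\ln\kappa+2)$ has probability at least $1/L$. By Markov's inequality we can fix a value $y$ in this event with
\[
\mathrm{KL}(\rho_y\|\nu_y)\le2\gamma^2mL^3.
\]
Define $P_f=\Pr(f\in\pi\mid\mathcal Y_r=y)$. This matrix is doubly stochastic, because $\pi$ is a bijection.

Let $z_j$ be the total weight of the edges at input $j$ with $P_f\le1/\kappa$. These edges contribute at most $z_j\ln(m/z_j)\le z_jL+1$ to the conditional entropy of $\pi(j)$. The other edges contribute at most $\ln\kappa$. Summing over $j$ gives $L\sum_jz_j\ge m$, which is \eqref{eq:mass}.

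Now regard $Y_{r+1}$ as an edge set, and let $\nu$ be the law of $W$. For $T$ in the support of $\rho_y$,
\[
\nu_y(T)=\gamma^{|T|}P(T)(1-\gamma)^{m-|T|},\qquad\nu(T)\ge\gamma^{|T|}P(T)(1-\gamma)^m .
\]
The inequality holds because $\prod_{f\ni j}(1-\gamma P_f)\ge1-\gamma$ for each input $j$. The law $\rho_y$ is supported in $\Delta$, and the mean of $|T|$ under it is $\gamma m$. Therefore
\[
-\ln\nu(\Delta)\le\mathrm{KL}(\rho_y\|\nu)\le\mathrm{KL}(\rho_y\|\nu_y)-\gamma m\ln(1-\gamma)\le3\gamma^2mL^3,
\]
which is \eqref{eq:likely}.

\subsubsection*{Step 2: Choosing a Subgraph and a Cycle Length}

Let $Q$ be the symmetric $2m\times2m$ adjacency matrix of the bipartite graph with weights $Q_f=P_f$ if $P_f\le1/\kappa$, and $Q_f=0$ otherwise. Its row sums are at most $1$. For a vertex set $U$, let $R_t=R_t(U)$ be the largest entry of $(Q_U)^t$, where $Q_U$ is the principal submatrix on $U$. Then $1/\kappa\ge R_1\ge R_2\ge\cdots$, and no $R_t$ increases when $U$ shrinks. For even $t$ the matrix $(Q_U)^t$ is positive semidefinite, so $R_t$ is attained on its diagonal.

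Fix a multiple $\ell_0$ of $4$ with $\log_2(2m)\le\ell_0\le2L$. Call $U$ \emph{large} if it omits at most $m/(2L)$ vertices. By \eqref{eq:mass}, the edges inside a large set have total weight at least $m/(2L)$. The all-ones vector then shows that $Q_U$ has an eigenvalue at least $1/(2L)$. Taking a trace,
\begin{equation}\label{eq:Rlow}
R_t\ge R_{\ell_0}\ge\frac{(2L)^{-\ell_0}}{2m}\ge(4L)^{-\ell_0}\qquad(1\le t\le\ell_0).
\end{equation}
For a large $U$, choose $\ell\in\{4,8,\dots,\ell_0\}$ to maximize $(\kappa R_\ell)^{1/\ell}$, and call the maximum $\theta$. Then
\begin{equation}\label{eq:theta}
\frac1{4L}\le\theta\le1,\qquad\kappa R_\ell=\theta^\ell,\qquad\kappa R_t\le\theta^{t-3}\quad(1\le t\le\ell_0).
\end{equation}
The last inequality follows from $\kappa R_t\le1$ for $t\le3$, and from $R_t\le R_{4\lfloor t/4\rfloor}$ for $t\ge4$.

Call $v\in U$ \emph{rich} if $(Q_U)^\ell(v,v)\ge R_\ell/2$. We claim that some large $U$ has at least $m/L^4$ rich vertices. Suppose not. Start with all vertices and repeatedly delete the rich ones, choosing $\ell$ afresh in each round. After $\lfloor L^3/2\rfloor$ rounds the set is still large. Each round at least halves the product $R_4R_8\cdots R_{\ell_0}$, which is initially at most $1$. But by \eqref{eq:Rlow} this product remains at least $(4L)^{-L^2}$, which exceeds $2^{-\lfloor L^3/2\rfloor}$. This proves the claim.

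Fix such a set $U$, with its $\ell$ and $\theta$.

\subsubsection*{Step 3: Counting Bad Cycles}

The weight of a walk in $U$ is the product of the weights $Q_f$ of its steps. Let $\widetilde Q$ be obtained from $Q_U$ by multiplying each edge weight by its sign. This matrix is symmetric and $\ell$ is even, so $\widetilde Q^{\ell}(v,v)\ge0$. For a rich vertex $v$, the closed walks of length $\ell$ from $v$ with sign product $+1$ therefore have total weight
\[
\tfrac12\big((Q_U)^\ell(v,v)+\widetilde Q^\ell(v,v)\big)\ge R_\ell/4 .
\]

A closed walk that is not a cycle visits the same vertex at two times $0\le a<b<\ell$. For fixed $a,b$, cut out the part between these visits. By \eqref{eq:theta}, the total weight of such walks from $v$ is at most
\[
R_{b-a}R_{\ell-(b-a)}\le\kappa^{-2}\theta^{\ell-6}\le\frac{(4L)^6}{\kappa}R_\ell .
\]
There are at most $2L^2$ pairs $a,b$, so all these walks have total weight at most $R_\ell/8$.

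The remaining walks traverse cycles with sign product $+1$. These cycles are bad, because $\ell/2$ is even. Let $\mathcal B$ be the set of bad cycles of length $\ell$ and positive weight in $U$. For $Z\in\mathcal B$ put $w_Z=Q(Z)/R_\ell$. Each cycle corresponds to $2\ell\le4L$ closed walks. Summing over the rich vertices gives
\begin{equation}\label{eq:mu}
\mu:=\sum_{Z\in\mathcal B}w_Z\ge\frac m{32L^5}.
\end{equation}

Next, let $T$ be a matching with $k\ge1$ edges. Let $w[T]$ be the sum of $w_Z$ over the cycles $Z\in\mathcal B$ that have a half containing $T$. Traverse such a cycle starting with a fixed edge of $T$, from its input to its output. Every edge of $T$ is then traversed from input to output. There are at most $\ell^{k-1}$ choices for the positions of the other edges of $T$. The rest of the cycle consists of $k$ walks with prescribed ends, whose lengths $t_1,\dots,t_k\ge1$ sum to $\ell-k$. By \eqref{eq:theta},
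\[
\prod_iR_{t_i}\le\kappa^{-k}\theta^{\ell-4k}\le\kappa^{1-k}(4L)^{4k}R_\ell .
\]
Consequently
\begin{equation}\label{eq:spread}
w[T]\le P(T)\,(\ell/\kappa)^{k-1}(4L)^{4k}.
\end{equation}

\subsubsection*{Step 4: Comparing the Two Estimates}

By coherence, each $Z\in\mathcal B$ has a half $h_Z\notin\Delta$. A set in $\Delta$ contains none of these halves. Apply \eqref{eq:janson} to the sets $h_Z$, with weights $w_Z$ and $p_f=\gamma P_f$.

Put $\beta=\ell(4L)^4/\gamma\le512L^{19}$, so that $\beta\ell/\kappa\le1/2$. For fixed $Z$, group the cycles $Z'$ according to $T=h_Z\cap h_{Z'}$. There are at most $\ell^k$ choices of $T$ with $k$ edges, so \eqref{eq:spread} gives
\[
\Lambda\le\sum_{Z\in\mathcal B}w_Z\sum_{\emptyset\ne T\subseteq h_Z}\frac{w[T]}{\gamma^{|T|}P(T)}
\le\mu\beta\sum_{k\ge1}\Big(\frac{\beta\ell}\kappa\Big)^{k-1}\le2\beta\mu .
\]
Together with \eqref{eq:mu}, this yields
\[
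-\ln\Pr(W\in\Delta)\ge\frac{\mu}{4\beta}\ge\frac{m}{2^{16}L^{24}}.
\]
By \eqref{eq:likely}, the left-hand side is at most $3m/L^{25}$. This is a contradiction for large $m$, so \eqref{eq:big} is impossible. \qed

\end{document}
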